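\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}_0}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Dh}{\widehat{\mathcal{D}}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Kop}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Exact Time-Lag Conditions for the Homeomorphism Property in Reachability Analysis of Perturbed Delay Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the homeomorphism property that allows reach sets of a perturbed delay differential equation (DDE) to be computed from the boundary of the initial set. Xue, Wang, Feng and Zhan approached this property through a sufficient bound on the time lag. For their model, which has one constant lag and an initial segment generated by an ordinary differential equation, we give necessary and sufficient conditions for the property to hold throughout a class of systems on convex domains. For a class defined by blockwise bounds on the Jacobian matrices, the condition is that the solution of one linear matrix DDE stays nonsingular over the time horizon. With the constants of Xue et al., the admissible lag is at least twice theirs, and the ratio is unbounded. For a class defined by the signs of the Jacobian entries, the property holds for all lags and horizons if and only if every strongly connected component of the interaction graph that contains a delayed arc is a ring of a specified form and parity. Perturbations need only be measurable. On nonconvex domains both conditions still give a local homeomorphism, which suffices for over- and under-approximating reach sets. Five examples illustrate the results.
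\end{abstract}

\section{Introduction}
\label{IN}
Safety verification of a dynamical system rests on two kinds of approximation of its reach sets. An over-approximation can prove that unsafe states are avoided, and an under-approximation can prove that they are reached. For ordinary differential equations (ODEs) both can be obtained by propagating only the boundary of the initial set, because the flow is a homeomorphism \cite{Xue16,IEEE16}.

For delay differential equations (DDEs) this argument breaks down, since different trajectories may be at the same state at the same time. One response is to propagate the whole initial set, as in the Taylor model method of \cite{Goubault18}. Another is to identify DDEs for which the homeomorphism property survives. Xue et al.\ \cite{Xue17} did so by bounding the time lag $\tau$. Xue, Wang, Feng and Zhan \cite[Theorem 1]{XWFZ} admitted Lipschitz perturbations and improved the bound to
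\begin{equation}
\label{old}
\tau \leq \min\left\{\frac{\epsilon-1}{\epsilon M'R},\frac{R-1}{M'R},\frac{\epsilon-1}{\epsilon R(M+N\epsilon)}, \frac{R-1}{R(M+N\epsilon)}\right\},
\end{equation}
where $R,\epsilon>1$ are free and $M',M,N$ bound the Jacobian matrices of the system. We know of no later improvement of \eqref{old} in the reachability literature. Its proof keeps the sensitivity matrices diagonally dominant. Section IV of \cite{XWFZ} leaves open what the exact bound is, and how to obtain invertibility without diagonal dominance.

This note answers both questions in the worst case over a class of systems, and then determines the sign structures for which no bound is needed.
\begin{enumerate}
\item Given blockwise bounds on the Jacobian matrices over a convex domain, all systems obeying them have the homeomorphism property if and only if one determinant has no zero on the horizon (Theorem \ref{det}). A pair of vector inequalities guarantees this for all horizons. It is also necessary for a single block, and for irreducible bounds under two further hypotheses (Theorem \ref{inf}). For the constants in \eqref{old} we obtain the optimal lag for all horizons in closed form, and show that the boundary method can be unsound beyond it (Corollary \ref{cor}).
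\item Given only the signs of the Jacobian entries over a convex domain, we classify the sign patterns that force the property for every lag, horizon and gain (Theorem \ref{sign}).
\item The boundary inclusions of \cite[Theorem 3]{XWFZ} extend, after taking closures, to arbitrary families of measurable perturbations. For connected families the homeomorphism property turns them into an identity (Theorem \ref{top}).
\end{enumerate}

Several ingredients come from the qualitative theory of DDEs. The constant $1/\e$ that appears in Corollary \ref{cor} is classical. It governs nonoscillation of scalar equations \cite{GL91} and Ryabov's theory of small delays \cite{JK75,Driver76}; see also \cite{Pituk93} for solutions with prescribed terminal values. Positive integral operators and majorants are standard in nonoscillation theory and for functional differential systems \cite{ABBD12,Sremr10}, and Lemma \ref{comp} follows that method. Our use of it is to obtain criteria that are exact for nonlinear classes and account for the initial ODE and the horizon.

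The rings in Theorem \ref{sign} are monotone cyclic feedback systems in the sense of Mallet-Paret and Sell \cite{MS96}. The link between the sign of the feedback and positivity of determinants of matching parity is due, for scalar equations, to Mallet-Paret and Nussbaum \cite{MN13}. Nonvanishing of the Wronskian of a scalar equation with retarded argument was studied by Labovskii \cite{Lab74}. The sufficiency half of Theorem \ref{sign} develops these ideas. Its necessity half, which shows that there are no other such sign patterns, appears to be new. The question itself is a dynamic analogue of sign-nonsingularity of matrices \cite{BS95}.

Section \ref{Pre} fixes the model and the two kinds of classes. Section \ref{RSC} states the criteria and applies them to reach sets. Section \ref{Ex} gives examples and Section \ref{con} concludes. The criteria are proved in the Appendix.

\section{Preliminaries}
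\label{Pre}
We write $\Delta^\circ$, $\overline{\Delta}$ and $\partial\Delta$ for the interior, closure and boundary of a set $\Delta$. Inequalities between vectors or matrices, strict or not, hold entry by entry. A square matrix is \emph{Metzler} if its off-diagonal entries are nonnegative, and $\alpha(A)$ is the largest real part of an eigenvalue of $A$. The logarithmic norm $\mu(X)=\lim_{h\downarrow0}(\|I+hX\|-1)/h$ is convex in $X$ and satisfies $\mu(X)\le\|X\|$.

As in \cite{XWFZ}, the system is
\begin{equation}
\label{dde}
\dot{\bm x}(t)=
\begin{cases}
\bm g(\bm x(t),\bm d(t)), & t\in[0,\tau),\\
\bm f(\bm x(t),\bm x(t-\tau),\bm d(t)), & t\in[\tau,K\tau],
\end{cases}
\qquad \bm x(0)=\bm x_0\in\I .
\end{equation}
Here $\tau>0$, $K\ge2$ is an integer, $\I\subset\R^n$ is compact, and $\bm g(\bm x,\bm d)$ and $\bm f(\bm x,\bm y,\bm d)$ are continuously differentiable. The input $\bm d$ belongs to an arbitrary nonempty set $\Dh$ of measurable functions from $[0,K\tau]$ to a compact set $\D\subset\R^m$. Solutions are absolutely continuous and are denoted by $\bm\phi(t;\bm x_0,\bm d)$. The following assumption is in force throughout.

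\begin{assumption}
\label{assump}
For all $\bm x_0\in\I$ and $\bm d\in\Dh$, the solution exists on $[0,K\tau]$ and remains in a compact set $\X$.
\end{assumption}

\begin{definition}
For $\Delta\subseteq\I$, the reach set under $\bm d$ and the maximal and minimal reach sets are
\[
\Omega(t;\Delta,\bm d)=\{\bm\phi(t;\bm x_0,\bm d)\mid \bm x_0\in\Delta\},\qquad
\Omega_1(t;\Delta)=\bigcup_{\bm d\in\Dh}\Omega(t;\Delta,\bm d),\qquad
\Omega_2(t;\Delta)=\bigcap_{\bm d\in\Dh}\Omega(t;\Delta,\bm d).
\]
\end{definition}
The aim is to over-approximate $\Omega_1(t;\I)$ and to under-approximate $\Omega_2(t;\I)$.

\begin{definition}
System \eqref{dde} has property (H) if $\bm\phi(t;\cdot,\bm d):\I\to\Omega(t;\I,\bm d)$ is a homeomorphism for all $t\in[0,K\tau]$ and $\bm d\in\Dh$. It has property (L) if the sensitivity matrix $S(t)=\partial\bm\phi(t;\bm x_0,\bm d)/\partial\bm x_0$ is nonsingular for all such $t$ and $\bm d$ and all $\bm x_0\in\I$.
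\end{definition}

The first kind of class is defined by magnitudes. Split the state into $p\ge1$ blocks $\bm x=(\bm x^1,\dots,\bm x^p)$, give each block a norm, and put $[\bm x]=(\|\bm x^1\|,\dots,\|\bm x^p\|)^T$. For an $n\times n$ matrix $X$ with blocks $X^{ij}$, let $[X]$ be the $p\times p$ matrix of operator norms $\|X^{ij}\|$. Let $\langle X\rangle$ be the same matrix with its diagonal entries replaced by $\mu(-X^{ii})$.

\begin{definition}
\label{maj}
Let $G,A\in\R^{p\times p}$ be Metzler and let $B\ge0$. The triple $(G,A,B)$ is a \emph{majorant} of \eqref{dde} if
\[
\langle\partial\bm g/\partial\bm x\rangle\le G,\qquad \langle\partial\bm f/\partial\bm x\rangle\le A,\qquad [\partial\bm f/\partial\bm y]\le B\qquad\text{on }\X\times\X\times\D .
\]
\end{definition}
The hypothesis of \cite{XWFZ} is
\begin{equation}
\label{norms}
\|\partial\bm g/\partial\bm x\|_\infty\le M',\qquad \|\partial\bm f/\partial\bm x\|_\infty\le M,\qquad \|\partial\bm f/\partial\bm y\|_\infty\le N\qquad\text{on }\X\times\X\times\D .
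\end{equation}
It makes $(M',M,N)$ a majorant with $p=1$. The choice $p=n$ gives entrywise bounds.

The second kind of class is defined by signs. An \emph{interaction graph} is a directed graph on $\{1,\dots,n\}$ in which each arc is positive or negative, and is instantaneous or delayed. Parallel arcs must differ in sign or type, and loops must be delayed. A \emph{cycle} is a directed closed walk without repeated vertices; loops count as cycles. A closed walk is \emph{odd} or \emph{even} according to its number of \emph{positive} arcs, counted with multiplicity. A \emph{component} is a strongly connected component, together with all arcs between its vertices.

\begin{definition}
\label{compat}
System \eqref{dde} is \emph{compatible} with an interaction graph if the following holds on $\X\times\X\times\D$. For $i\ne j$, the derivatives $\partial g_i/\partial x_j$ and $\partial f_i/\partial x_j$ take a positive (negative) value only if there is a positive (negative) instantaneous arc $i\to j$. For all $i,j$, the derivative $\partial f_i/\partial y_j$ takes a positive (negative) value only if there is a positive (negative) delayed arc $i\to j$.
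\end{definition}
Compatibility restricts no magnitudes, and it leaves $\partial g_i/\partial x_i$ and $\partial f_i/\partial x_i$ free.

\begin{definition}
A component is an \emph{odd ring} if it has an odd cycle $C$ that passes through all its vertices and contains a delayed arc, and if each of its remaining arcs is instantaneous and reverses an instantaneous arc of $C$ of the same sign.
\end{definition}

\section{Reach Sets Computation}
\label{RSC}
We first state the conditions under which \eqref{dde} has properties (H) and (L). We then derive their topological consequences and describe the resulting computation.

For a triple $(G,A,B)$ as in Definition \ref{maj}, let the $p\times p$ matrix $Y(t)$ be given by
\begin{equation}
\label{Y}
Y(t)=\e^{-Gt}\quad(0\le t\le\tau),\qquad \dot Y(t)=-AY(t)-BY(t-\tau)\quad(t>\tau).
\end{equation}
Let $T^*\in(\tau,\infty]$ be the first zero of $\det Y$, with $T^*=\infty$ if there is none.

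\begin{theorem}
\label{det}
1) If $K\tau<T^*$, every system \eqref{dde} with majorant $(G,A,B)$ has property (L). If moreover $\X$ is convex, the system has property (H), and
\begin{equation}
\label{inv}
[\bm x_0-\bm x_0']\le Y(t)^{-1}\,[\bm\phi(t;\bm x_0,\bm d)-\bm\phi(t;\bm x_0',\bm d)]
\end{equation}
for all $\bm x_0,\bm x_0'\in\I$, $\bm d\in\Dh$ and $t\in[0,K\tau]$. No entry of $Y(t)^{-1}$ can be lowered in \eqref{inv} for the whole class.

2) If $K\tau\ge T^*$, there is a linear perturbation-free system with majorant $(G,A,B)$ and convex $\X$ that has neither (H) nor (L).
\end{theorem}

The next theorem removes the horizon from the test.

\begin{theorem}
\label{inf}
We have $T^*=\infty$ if there are $\lambda\in\R$ and $\bm v>\bm0$ such that
\begin{equation}
\label{cert}
G\bm v\le\lambda\bm v,\qquad (A+\e^{\lambda\tau}B)\bm v\le\lambda\bm v .
\end{equation}
Conversely, let $B\ne0$ and $T^*=\infty$. Then such $\lambda$ and $\bm v$ exist in each of the following cases:
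(a) $A+B$ is irreducible, $\alpha(A)\ge0$ and $G\le A+B$;
(b) $p=1$.
\end{theorem}
For fixed $\lambda$, condition \eqref{cert} is a linear feasibility problem. For the constants in \eqref{norms} it can be solved explicitly.

\begin{corollary}
\label{cor}
Let $(G,A,B)=(M',M,N)$ with $M'\ge0$ and $M,N>0$. Let $\tau_0>0$ solve $N\tau_0\,\e^{M\tau_0}=1/\e$, and put
\[
\tau_\infty=\tau_0\quad\text{if }M'\le M+\frac1{\tau_0},\qquad\quad
\tau_\infty=\frac1{M'}\ln\frac{M'-M}{N}\quad\text{otherwise}.
\]
1) $T^*=\infty$ if and only if $\tau\le\tau_\infty$.

2) For all $R,\epsilon>1$, the bound \eqref{old} is at most $\tau_\infty/2$ and at most $1/(2M)$. On the other hand, $\tau_\infty\to\infty$ as $N\to0$ with $M'=M$ fixed.

3) If $K\tau>T^*$, then in every dimension there are a perturbation-free system satisfying \eqref{norms} globally, a box $\I$ and a time $t\le K\tau$ such that $\Omega_1(t;\I)$ is not contained in the convex hull of $\Omega_1(t;\partial\I)$.
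\end{corollary}

By part 3), beyond the threshold a polytope that encloses the image of the boundary can miss reachable states. Larger lags therefore require information other than the constants in \eqref{norms}. The following theorem says exactly when signs alone suffice.

\begin{theorem}
\label{sign}
Fix an interaction graph.

1) Suppose that every component containing a delayed arc is an odd ring. Then for all $\tau$ and $K$ every compatible system satisfies
\begin{equation}
\label{liou}
\det S(t)\ge\exp\int_0^t\operatorname{tr}P(s)\,ds>0,\qquad t\in[0,K\tau],
\end{equation}
where $P(s)$ is $\partial\bm g/\partial\bm x$ for $s<\tau$ and $\partial\bm f/\partial\bm x$ for $s\ge\tau$, evaluated along the trajectory. The system has property (L), and it has property (H) if $\X$ is convex.

2) Otherwise, for every $\tau>0$ there are $K$ and a compatible system with convex $\X$ that has neither (H) nor (L). It can be chosen linear in the state, with $\bm g=\bm0$ and a single smooth input.
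\end{theorem}

The proofs of Theorems \ref{det}--\ref{sign} and Corollary \ref{cor} are in the Appendix. Convexity cannot simply be omitted from the assertion about (H) in Theorem \ref{det}, however small the lag is; see Example \ref{nonconvex}.

\subsection{Topological Analysis}
Fix $t\in[0,K\tau]$ and abbreviate $\bm\phi_{\bm d}=\bm\phi(t;\cdot,\bm d)$, $\Omega_{\bm d}=\Omega(t;\I,\bm d)$, $\Omega_i=\Omega_i(t;\I)$ and $\Gamma=\Omega_1(t;\partial\I)$. We give $\Dh$ the $L^1$ topology. Since $\bm f$ and $\bm g$ are Lipschitz on compact sets, Gr\"onwall's inequality, applied to the running maximum of the distance between two solutions, yields a constant $c$ with
\begin{equation}
\label{cont}
\|\bm\phi_{\bm d}(\bm x_0)-\bm\phi_{\bm d'}(\bm x_0')\|\le c\,\big(\|\bm x_0-\bm x_0'\|+\|\bm d-\bm d'\|_{L^1}\big).
\end{equation}

\begin{theorem}
\label{top}
Suppose that \eqref{dde} has property (L) or property (H).

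1) $\partial\Omega_1\cup\partial\Omega_2\subseteq\overline\Gamma$.

2) If $\Dh$ is connected, then $\Omega_1=\Omega_2\cup\Gamma$.

3) If $\Dh$ is connected and (H) holds, then $\overline\Gamma=\overline{\Omega_1}\setminus\Omega_2^\circ$.
\end{theorem}
\begin{proof}
By the inverse function theorem under (L), or by invariance of domain under (H), $\bm\phi_{\bm d}$ is a local homeomorphism from $\I^\circ$ into $\R^n$. Since $\Omega_{\bm d}$ is compact, it follows that $\partial\Omega_{\bm d}\subseteq\Gamma$.

1) Take an open ball that misses $\Gamma$. For each $\bm d$, it is either contained in $\Omega_{\bm d}$ or disjoint from it. The same alternative then holds for the union $\Omega_1$ and for the intersection $\Omega_2$. So the ball contains no boundary point of either.

2) Let $\bm x\in\Omega_1\setminus\Gamma$. The set $\mathcal E=\{\bm d\in\Dh\mid\bm x\in\Omega_{\bm d}\}$ is nonempty, and it is closed by \eqref{cont} and compactness of $\I$. Let $\bm d\in\mathcal E$. Then $\bm x\in\bm\phi_{\bm d}(\I^\circ)$, so $\bm\phi_{\bm d}$ has a continuous right inverse $\bm\psi$, with values in $\I$, on a closed ball of some radius $r>0$ about $\bm x$. For $\bm d'$ near $\bm d$ we have $\|\bm\phi_{\bm d'}-\bm\phi_{\bm d}\|\le r$ on $\I$. Hence $\bm y\mapsto\bm x+\bm y-\bm\phi_{\bm d'}(\bm\psi(\bm y))$ maps the ball into itself. By Brouwer's theorem it has a fixed point, which means that $\bm x\in\Omega_{\bm d'}$. Thus $\mathcal E$ is also open. Therefore $\mathcal E=\Dh$ and $\bm x\in\Omega_2$. The reverse inclusion is clear.

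3) Invariance of domain for $\bm\phi_{\bm d}^{-1}$ shows that $\bm\phi_{\bm d}(\partial\I)$ misses $\Omega_{\bm d}^\circ\supseteq\Omega_2^\circ$, as in \cite[Theorem 2]{XWFZ}. Hence $\overline\Gamma\subseteq\overline{\Omega_1}\setminus\Omega_2^\circ$. Conversely, let $\bm x\in\overline{\Omega_1}\setminus\overline\Gamma$. An open ball about $\bm x$ misses $\Gamma$ and meets $\Omega_1$. It lies in $\Omega_1$ by the proof of 1), and thus in $\Omega_2$ by 2). So $\bm x\in\Omega_2^\circ$.
\end{proof}

The set of all measurable inputs is connected for every $\D$: two inputs are joined by switching from one to the other at a moving time. If $\Dh$ is compact, as the Lipschitz family of \cite{XWFZ} is, then $\Gamma$ and $\Omega_1$ are closed by \eqref{cont} and the closures can be dropped.

\subsection{Constructing the Approximations}
The procedure of \cite{XWFZ} now applies in the following form.

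1) Verify (L) by Theorem \ref{det}, \ref{inf} or \ref{sign}. This does not require $\X$ to be convex.

2) Compute a compact enclosure $O$ of $\Gamma$ by propagating $\partial\I$ with a method that is valid for the inputs in $\Dh$. By Theorem \ref{top}, each connected component of $\R^n\setminus O$ lies in $\Omega_1$ or is disjoint from it.

3) Since $\Omega_1$ is bounded, the union of $O$ and the bounded connected components of its complement over-approximates $\Omega_1$. So does every convex polytope containing $O$.

4) Suppose $\Dh$ is connected. A connected subset of $\R^n\setminus O$ that contains one point $\bm\phi(t;\bm x_0,\bm d)$, for one $\bm x_0\in\I$ and one $\bm d\in\Dh$, lies in $\Omega_1\setminus\Gamma\subseteq\Omega_2$. It is therefore an under-approximation of $\Omega_2$.

\section{Examples and Discussions}
\label{Ex}
The first three examples are those of \cite{XWFZ}. We treat them with $p=n$ and give certificates \eqref{cert} that can be checked by hand. We write $y_i$ for $x_i(t-\tau)$.

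\begin{example}
\label{ex1}
Let $\bm f=(dx_1-0.1x_2,\,-0.01y_1+0.02x_2)^T$, $\bm g(\bm x,d)=\bm f(\bm x,\bm x,d)$, $\D=[-0.01,0.01]$ and $\I=[0.1,0.3]^2$. Let $\Dh$ contain the constant inputs.
\end{example}
A majorant on all of $\R^2$ is
\[
A=\begin{pmatrix}0.01&0.1\\0&-0.02\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0.01&0\end{pmatrix},\qquad G=A+B .
\]
For $\lambda=0.08$ and $\bm v=(1,0.7)^T$, condition \eqref{cert} reduces to $\e^{0.08\tau}\le7$, which holds for $\tau\le24.3$. Moreover, the input $d\equiv-0.01$ gives $S=Y$, and case (a) of Theorem \ref{inf} applies. Hence this particular system has (H) for every $K$ if and only if
\[
\tau\le\max_{\lambda>0.01}\frac1\lambda\ln\big(1000(\lambda-0.01)(\lambda+0.02)\big)\approx24.32 .
\]

\begin{example}
\label{ex2}
Let $\bm f=(x_2,\,-0.2y_1+2x_2-0.2x_1^2x_2+d)^T$, $\bm g(\bm x,d)=\bm f(\bm x,\bm x,d)$ and $\X=[0.5,5]\times[-1.5,3.5]$.
\end{example}
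Here $A=\left(\begin{smallmatrix}0&1\\7&3\end{smallmatrix}\right)$, $B=\left(\begin{smallmatrix}0&0\\0.2&0\end{smallmatrix}\right)$ and $G=A+B$. For $\lambda=6.5$ and $\bm v=(1,6.5)^T$, condition \eqref{cert} reduces to $\e^{6.5\tau}\le78.75$, which holds for $\tau\le0.67$.

\begin{example}
\label{ex3}
Let $\bm g=\bm0$, let $\X$ be a box on which $\bm0\le\bm x\le(1.5,1.5,2,3,1.5,0.5,1)^T$, and let
\[
\begin{split}
\bm f=(&1.4x_3-0.9y_1,\ 2.5x_5-1.5x_2,\ 0.6x_7-0.8x_2x_3,\ d-1.3x_3x_4,\\
&0.7x_1-x_4x_5,\ 0.3x_1-3.1x_6,\ 1.8x_6-1.5x_2x_7)^T .
\end{split}
\]
\end{example}
A majorant is given by $G=0$, $B\bm v=(0.9v_1,0,\dots,0)^T$ and
\[
\begin{split}
A\bm v=(&1.4v_3,\ 1.5v_2+2.5v_5,\ 1.6v_2+1.2v_3+0.6v_7,\ 3.9v_3+2.6v_4,\\
&0.7v_1+1.5v_4+3v_5,\ 0.3v_1+3.1v_6,\ 1.5v_2+1.8v_6+2.25v_7)^T .
\end{split}
\]
For $\lambda=5$ and $\bm v=(1.4,0.72,0.39,0.64,1,0.23,0.55)^T$, condition \eqref{cert} reduces to $1.26\,\e^{5\tau}\le6.454$, which holds for $\tau\le0.32$.

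Table \ref{tab} collects the certified lags. In Examples \ref{ex2} and \ref{ex3}, Assumption \ref{assump} must still be checked for the chosen lag and horizon, as in \cite{XWFZ}. The comparison concerns the lag conditions only; we have not recomputed the reach sets.

\begin{table}[h]
\centering
\caption{Certified time lags}
\label{tab}
\begin{tabular}{ccccc}
\hline
Example & $(M',M,N)$ in \cite{XWFZ} & Reported in \cite{XWFZ} & Corollary \ref{cor} & Theorem \ref{inf}, $p=n$\\
\hline
\ref{ex1} & $(0.11,0.11,0.01)$ & 2.50 & 10.9 & 24.3\\
\ref{ex2} & $(12,12,0.2)$ & 0.02 & 0.18 & 0.67\\
\ref{ex3} & $(0,6.5,0.9)$ & 0.03 & 0.15 & 0.32\\
\hline
\end{tabular}
\end{table}

\begin{example}
Consider delayed position feedback, $\bm f=(x_2,\,-c(x_2)-k(y_1)+d)^T$ and $\bm g=(x_2,\,-c(x_2)+d)^T$, where $c,k$ are continuously differentiable and $k'\ge0$.
\end{example}
The system is compatible with the graph that has a positive instantaneous arc $1\to2$ and a negative delayed arc $2\to1$. This is an odd ring. The signs are valid on all of $\R^2$, so (H) holds for every lag and gain, on every horizon allowed by Assumption \ref{assump}. Inserting a first-order actuator into the loop adds a second positive arc. The cycle becomes even, and by Theorem \ref{sign} the signs alone no longer guarantee (H).

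\begin{example}
\label{nonconvex}
Let $\tau,M',M,N>0$ be arbitrary and let $K=2$. For $\eta>0$ put $\bm x^\pm(t)=(t,\pm\eta(2\tau-t))^T$, $\I=\{\bm x^\pm(0)\}$ and $\X=\{\bm x^\pm(t)\mid0\le t\le2\tau\}$. Choose smooth $\chi,\zeta:\R\to[-1,1]$ with $\chi=1$ on $(-\infty,\tau]$, $\chi=0$ on $[3\tau/2,\infty)$, and $\zeta(s)=\operatorname{sign}s$ for $|s|\ge\eta\tau/2$. Let $\bm g(\bm x)=(1,-\eta\chi(x_1)\zeta(x_2))^T$ and $\bm f(\bm x,\bm y)=\bm g(\bm y)$.
\end{example}
The curves $\bm x^\pm$ solve \eqref{dde} and meet at time $2\tau$. On $\X$ we have $\chi(x_1)\zeta'(x_2)=0$, so all three norms in \eqref{norms} are at most $\eta\max|\chi'|$. Thus \eqref{norms} holds for small $\eta$, while (H) fails. For a general compact $\X$, Theorem 1 of \cite{XWFZ} must therefore be read as a local statement, in keeping with the abstract of that paper. Theorem \ref{det} contains this local statement, as well as the global one for the boxes used there.

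\section{Conclusion}
\label{con}
We gave exact conditions for the homeomorphism property to hold throughout a class of perturbed DDEs on convex domains, for classes defined by majorants and for classes defined by signs. Either condition justifies the set-boundary method under measurable perturbations. An exact test for general interval enclosures of the Jacobian matrices, which carry both kinds of information at once, is not addressed here.

\section{Appendix}
We reduce properties (H) and (L) to a linear equation, and then treat majorants and sign patterns in turn.

\subsection{Sensitivity Matrices}
\label{SM}
Consider
\begin{equation}
\label{lin}
\dot{\bm z}(t)=P(t)\bm z(t)+Q(t)\bm z(t-\tau),
\end{equation}
where $P,Q$ are bounded and measurable and $Q=0$ on $[0,\tau)$. Its solutions are $\bm z(t)=Z(t)\bm z(0)$, where $Z$ is the matrix solution with $Z(0)=I$.

Apply the theorem on differentiable dependence for ODEs successively on the intervals $[k\tau,(k+1)\tau]$. It shows that $\bm\phi(t;\cdot,\bm d)$ is continuously differentiable near $\I$, and that $S=Z$ when $P$ and $Q$ are the Jacobian matrices with respect to $\bm x$ and $\bm y$ along the trajectory.

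The difference of two trajectories with the same input also solves \eqref{lin}. Now $P(t)$ and $Q(t)$ are the averages of the Jacobian matrices over the segment joining the two arguments. The constraints in Definitions \ref{maj} and \ref{compat} define closed convex sets of matrices. Hence the averages satisfy them when $\X$ is convex. Finally, a continuous injection of a compact set is a homeomorphism onto its image.

Thus, to prove (L), and (H) for convex $\X$, it suffices to show that $Z(t)$ is nonsingular whenever $P$ and $Q$ satisfy the constraints of the class.

\subsection{Bounding Time-Lag Terms}
For an absolutely continuous $\R^p$-valued function $\bm w$, put
\[
(\Lop\bm w)(s)=\begin{cases}\dot{\bm w}(s)+G\bm w(s),& s<\tau,\\ \dot{\bm w}(s)+A\bm w(s)+B\bm w(s-\tau),& s>\tau.\end{cases}
\]
Relations involving $\Lop$ are understood almost everywhere. The solutions of $\Lop\bm w=\bm0$ are $\bm w(s)=Y(s)\bm w(0)$.

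We use two facts about compact operators on $C([0,t],\R^p)$. Their spectral radius $\rho$ is continuous in the operator norm \cite{New51}. If such an operator preserves nonnegativity and $\rho>0$, then $\rho$ is an eigenvalue \cite{KR48}.

\begin{lemma}
\label{comp}
1) Let $0\le s\le t<T^*$. Then $Y(s)Y(t)^{-1}\ge0$, and $\Lop\bm w\ge\bm0$ on $[0,t]$ implies $\bm w(s)\le Y(s)Y(t)^{-1}\bm w(t)$.

2) If some $\bm y>\bm0$ satisfies $\Lop\bm y\le\bm0$ on $[0,t]$, then $Y(t)$ is nonsingular.
\end{lemma}
\begin{proof}
Let $V$ solve \eqref{Y} with $B=0$, and put $E(s,r)=V(s)V(r)^{-1}$. For $s\le r$ this matrix equals $\e^{G(r-s)}$, $\e^{G(\tau-s)}\e^{A(r-\tau)}$ or $\e^{A(r-s)}$. It is nonnegative because $G$ and $A$ are Metzler. For $\theta\in[0,t]$ define on $C([0,t],\R^p)$
\[
(\Kop_\theta\bm w)(s)=\int_{[\max\{s,\tau\},\,\theta]}E(s,r)B\bm w(r-\tau)\,dr,
\]
where the integral over an empty interval is zero. This operator preserves nonnegativity, is compact by the Arzel\`a--Ascoli theorem, and is norm continuous in $\theta$. Variation of constants gives
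\begin{equation}
\label{voc}
\bm w(s)-(\Kop_t\bm w)(s)=E(s,t)\bm w(t)-\int_s^tE(s,r)(\Lop\bm w)(r)\,dr .
\end{equation}

1) Suppose $\rho(\Kop_t)\ge1$. Since $\Kop_0=0$, there is $\theta\le t$ with $\rho(\Kop_\theta)=1$, and hence a function $\bm u\ne\bm0$ with $\bm u=\Kop_\theta\bm u$. It vanishes on $[\theta,t]$, and differentiation shows that $\Lop\bm u=\bm0$ on $[0,\theta]$. So $\bm u(0)\ne\bm0$ and $Y(\theta)\bm u(0)=\bm0$, contrary to $\theta<T^*$.

Therefore $\rho(\Kop_t)<1$, and $(I-\Kop_t)^{-1}=\sum_{k\ge0}\Kop_t^k$ preserves nonnegativity. For $\bm c\in\R^p$, identity \eqref{voc} applied to $Y(\cdot)Y(t)^{-1}\bm c$ gives
\[
Y(\cdot)Y(t)^{-1}\bm c=(I-\Kop_t)^{-1}E(\cdot,t)\bm c .
\]
This proves the first claim. If $\Lop\bm w\ge\bm0$, then $(I-\Kop_t)\bm w\le E(\cdot,t)\bm w(t)$ by \eqref{voc}. Applying $(I-\Kop_t)^{-1}$ proves the second.

2) Suppose $Y(t)\bm c=\bm0$ with $\bm c\ne\bm0$. Then $\bm u=Y(\cdot)\bm c$ satisfies $\bm u=\Kop_t\bm u$. Let $\gamma>0$ be the least number with $|\bm u|\le\gamma\bm y$ entrywise on $[0,t]$. By \eqref{voc},
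\[
|\bm u|\le\gamma\Kop_t\bm y\le\gamma\big(\bm y-E(\cdot,t)\bm y(t)\big)<\gamma\bm y .
\]
The last inequality holds because $E$ is nonnegative and invertible. As $[0,t]$ is compact, this contradicts the choice of $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{det}]
Let $\bm z$ solve \eqref{lin} with coefficients obeying the majorant. The function $\bm w=[\bm z]$ is Lipschitz. For almost every $s$ we have, as $h\downarrow0$,
\[
\bm z^i(s-h)=(I-hP^{ii}(s))\bm z^i(s)-h\sum_{j\ne i}P^{ij}(s)\bm z^j(s)-h\sum_jQ^{ij}(s)\bm z^j(s-\tau)+o(h).
\]
Take norms, subtract $w_i(s)$ and divide by $h$. In the limit, $-\dot{\bm w}(s)\le\langle P(s)\rangle\bm w(s)+[Q(s)]\bm w(s-\tau)$, so $\Lop\bm w\ge\bm0$. Lemma \ref{comp} gives $[\bm z(0)]\le Y(t)^{-1}[\bm z(t)]$ for $t<T^*$. By Subsection \ref{SM}, this proves (L), and for convex $\X$ it proves (H) and \eqref{inv}.

For the remaining claims, choose in each block a unit vector $\bm u^i$ and a linear functional $\ell^i$ of norm one with $\ell^i\bm u^i=1$. Put $J\bm w=(w_1\bm u^1,\dots,w_p\bm u^p)$. For a $p\times p$ matrix $X$, let $\widetilde X$ have diagonal blocks $X_{ii}I$ and off-diagonal blocks $X_{ij}\bm u^i\ell^j$. Then $\widetilde XJ=JX$. The system with $\bm g=-\widetilde G\bm x$ and $\bm f=-\widetilde A\bm x-\widetilde B\bm y$ has majorant $(G,A,B)$, and $JY(\cdot)\bm c$ is a solution for every $\bm c$. Take for $\I$ a ball about the origin and for $\X$ a sufficiently large ball.

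If $t<T^*$, the initial states $\bm0$ and $JY(t)^{-1}\bm c$, with small $\bm c\ge\bm0$, give equality in \eqref{inv}. So no entry can be lowered. If $T^*\le K\tau$, a small nonzero $\bm c\in\ker Y(T^*)$ gives a solution that starts at $J\bm c\ne\bm0$ and meets the zero solution at time $T^*$. Hence (H) fails, and by linearity so does (L).
\end{proof}

\begin{proof}[Proof of Theorem \ref{inf}]
Under \eqref{cert}, the function $\bm y(s)=\e^{-\lambda s}\bm v$ satisfies $\Lop\bm y\le\bm0$ on $[0,\infty)$. So $T^*=\infty$ by Lemma \ref{comp}.

For the converse, let $T^*=\infty$ and $B\neq0$, and regard $1\times1$ matrices as irreducible. We use the Perron--Frobenius theorem \cite{BP94}: $\alpha$ is monotone on Metzler matrices, and for an irreducible one it is a simple eigenvalue and the only eigenvalue with a positive eigenvector. Put $F(\lambda,\theta)=A+\theta\e^{\lambda\tau}B$.

\emph{Step 1: $\alpha(F(\lambda,1))\le\lambda$ for some real $\lambda$.} Suppose not. For a sufficiently small $\theta_1>0$, the closed set
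\[
\Sigma=\{(\lambda,\theta)\in\R\times[\theta_1,1]\mid\alpha(F(\lambda,\theta))\le\lambda\}
\]
is nonempty. On $\Sigma$ we have $\lambda\ge\alpha(A)$. A positive entry of $B$ is diagonal or lies on a cycle of length at most $p$ in the graph of $A+B$. Shift $A$ by a multiple of $I$ to make it nonnegative, and bound the spectral radius below by the geometric mean of the entries on that cycle. This gives $\alpha(F(\lambda,\theta))\ge c_1\e^{\lambda\tau/p}-c_2$ for $\lambda\ge0$ and $\theta\ge\theta_1$, with $c_1>0$. So $\Sigma$ is compact.

Take $(\lambda_0,\theta_0)\in\Sigma$ with $\theta_0$ maximal. Then $\theta_0<1$, and maximality forces $\alpha(F(\lambda_0,\theta_0))=\lambda_0$. Let $\bm v_0>\bm0$ be a corresponding eigenvector. The entire function $\lambda\mapsto\det(\lambda I-F(\lambda,\theta_0))$ vanishes at $\lambda_0$ but not for large negative $\lambda$. By Hurwitz's theorem, as $\theta\downarrow\theta_0$ there are complex numbers $\lambda_\theta\to\lambda_0$ and vectors $\bm v_\theta\ne\bm0$ with $F(\lambda_\theta,\theta)\bm v_\theta=\lambda_\theta\bm v_\theta$. The eigenspace in the limit is one-dimensional, so we can normalize these vectors to have $\bm v_\theta\to\bm v_0$.

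For $\theta>\theta_0$ close to $\theta_0$, the number $\lambda_\theta$ is not real. Otherwise $\operatorname{Re}\bm v_\theta$ would be a positive eigenvector, and $(\lambda_\theta,\theta)$ would lie in $\Sigma$. After conjugation if necessary, write $\lambda_\theta=a-\mathrm i\omega$ with $\omega>0$. Fix $\theta\le1$ so close to $\theta_0$ that $\omega\tau<\pi/4$ and the entries of $\bm v_\theta$ are nonzero with arguments $\varphi_j\in(-\pi/4,\pi/4)$. The function $\bm y(s)=\operatorname{Im}(\e^{-\lambda_\theta s}\bm v_\theta)$ satisfies
\[
\dot{\bm y}(s)+A\bm y(s)+\theta B\bm y(s-\tau)=\bm0,\qquad y_j(s)=|v_{\theta,j}|\,\e^{-as}\sin(\omega s+\varphi_j).
\]
Put $s_0=3\pi/(2\omega)>\tau$ and $s_1=7\pi/(2\omega)$. Then $\bm y<\bm0$ on $[s_0-\tau,s_0]$ and at $s_1$, while $\bm y>\bm0$ at $5\pi/(2\omega)$.

Let $\bm w=\bm0$ on $[0,s_0]$ and $\bm w=\max\{\bm y,\bm0\}$ on $[s_0,s_1]$. Where $w_j>0$, the entry $(\Lop\bm w)_j$ is at least the $j$th entry of $\dot{\bm y}+A\bm y+\theta B\bm y(\cdot-\tau)$, which is zero. Almost everywhere on $\{w_j=0\}$ we have $\dot w_j=0$, and the other terms of $(\Lop\bm w)_j$ are nonnegative. Thus $\Lop\bm w\ge\bm0$ and $\bm w(s_1)=\bm0$. Lemma \ref{comp} gives $\bm w\le\bm0$, a contradiction.

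\emph{Step 2: case (a).} Take $\lambda$ from Step 1 and a positive eigenvector $\bm v$ of $F(\lambda,1)$. Since $\lambda\ge\alpha(A)\ge0$, we obtain $G\bm v\le(A+B)\bm v\le F(\lambda,1)\bm v\le\lambda\bm v$.

\emph{Step 3: case (b).} By Step 1 and convexity, $\{\lambda\mid A+B\e^{\lambda\tau}\le\lambda\}$ is a nonempty interval $[\lambda_1,\lambda_2]$. The derivative of $A+B\e^{\lambda\tau}-\lambda$ at $\lambda_1$ is nonpositive. So $b=B\e^{\lambda_1\tau}=\lambda_1-A$ satisfies $b\tau\le1$. It remains to show that $G\le\lambda_2$.

Suppose $G>\lambda_2$. The function $y(s)=\e^{\lambda_1s}Y(s)$ is positive, and $\dot y(s)=b(y(s)-y(s-\tau))$ for $s>\tau$. Hence $b\int_{s-\tau}^sy-y(s)$ equals a constant $c$ for $s\ge\tau$. Evaluation at $s=\tau$ gives
\[
c=\frac{\e^{(\lambda_1-G)\tau}}{G-\lambda_1}\big(A+B\e^{G\tau}-G\big)>0 .
\]
Integration over $[\tau,T]$ yields $c(T-\tau)\le b\tau\int_0^Ty-\int_\tau^Ty\le\int_0^\tau y$. This is false for large $T$.
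\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
1) By Theorem \ref{inf}, $T^*=\infty$ if and only if $\tau\le h(\lambda):=\lambda^{-1}\ln((\lambda-M)/N)$ for some $\lambda>M$ with $\lambda\ge M'$. The function $\lambda^2h'(\lambda)=\lambda/(\lambda-M)-\ln((\lambda-M)/N)$ is strictly decreasing. It vanishes at $\lambda=M+1/\tau_0$, where $h=\tau_0$. So the constrained maximum of $h$ is $\tau_\infty$.

2) Put $\kappa=(\epsilon-1)/(2\epsilon-1)<1/2$. The maximum over $R$ of $\min\{(\epsilon-1)/(\epsilon R),(R-1)/R\}$ is $\kappa$. Thus \eqref{old} implies $\tau\max\{M',M+N\epsilon\}\le\kappa$. Also $\kappa/\epsilon\le3-2\sqrt2<1/(2\e)$. Therefore
\[
\tau M'\le\tfrac12,\qquad \tau(M+\e N)\le\kappa\max\{1,\e/\epsilon\}\le\tfrac12 .
\]
In particular $\tau\le1/(2M)$. Moreover, $\lambda=1/(2\tau)$ satisfies \eqref{cert} for the lag $2\tau$, so $2\tau\le\tau_\infty$. If $M'=M$, then $\tau_\infty=\tau_0$, which tends to infinity as $N\to0$.

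3) Since $\dot Y(T^*)=-NY(T^*-\tau)<0$, there is $t\le K\tau$ with $Y(t)<0$. Consider the scalar system
\[
g(x)=-M'\tanh x,\qquad f(x,y)=-M\tanh x-N\tanh y,
\]
and put $\psi=\phi(t;\cdot)$. Then $\psi(0)=0$, $\psi'(0)=Y(t)<0$, and $\psi(x)-x$ is bounded. So $\psi$ has a first positive zero $c$, and $\beta=\min_{[0,c]}\psi<0$. Take $n$ uncoupled copies of this system, with $\I=[0,c]^n$. Every point of $\Omega_1(t;\partial\I)$ has a zero coordinate, so its coordinate sum is at least $(n-1)\beta$. The reachable point $(\beta,\dots,\beta)^T$ has the smaller sum $n\beta$.
\end{proof}

\subsection{Removing the Bound on Time-Lag Terms}
Part 1) of Theorem \ref{sign} follows from Subsection \ref{SM} and the next lemma. Its proof discretizes \eqref{lin} by row operations that preserve nonnegativity of minors, a standard device of total positivity \cite{Karlin68}.

\begin{lemma}
\label{ring}
Suppose that every component containing a delayed arc is an odd ring, and that $P,Q$ obey the sign constraints of the graph. Then $\det Z(t)\ge\exp\int_0^t\operatorname{tr}P(s)\,ds$.
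\end{lemma}
\begin{proof}
Order the components so that $P$ and $Q$ are block triangular. Then $Z$ is block triangular, and each diagonal block solves the equation of its own component. For a component without delayed arcs the claim is Liouville's formula. So we may assume that the graph is a single odd ring with $q$ vertices.

Number its cycle $1\to2\to\dots\to q\to1$, with the arc $q\to1$ delayed. Since the cycle is odd, the product of its signs is $(-1)^{q-1}$. Changing the signs of some variables preserves this product, $\det Z$ and $\operatorname{tr}P$. We may thus assume that the delayed arc $q\to1$ has sign $(-1)^{q-1}$ and that all other arcs are positive.

Let $h=\tau/\nu$ with $\nu$ a positive integer, and let $P_k,Q_k$ be the integrals of $P,Q$ over $[kh,(k+1)h]$. Form a matrix with $q$ columns as follows. Its \emph{main rows} $R_1,\dots,R_q$ are initially those of the identity. For each $j$ at which a delayed arc ends, insert rows $R_{j,\nu},\dots,R_{j,1},R_{j,0}$, in this order, immediately before $R_j$. These rows are initially zero. The first row of the matrix is $R_{1,\nu}$ and the last is $R_q$. Step $k=0,1,\dots$ consists of the following operations.
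\begin{enumerate}
\item[(i)] For each such $j$, overwrite $R_{j,l}$ by $R_{j,l-1}$ for $l=\nu,\dots,1$, and then $R_{j,0}$ by $R_j$.
\item[(ii)] Multiply each $R_i$ by $\exp((P_k)_{ii})$.
\item[(iii)] For each instantaneous arc $i\to j$ in turn, add $(P_k)_{ij}R_j$ to $R_i$.
\item[(iv)] For each delayed arc $i\to j$, add $(Q_k)_{ij}R_{j,\nu}$ to $R_i$.
\end{enumerate}

We claim that all $q\times q$ minors stay nonnegative. They are so initially, and multiplying a row by a nonnegative number preserves this. Adding $c$ times row $b$ to row $a$ changes only the minors that use $a$ but not $b$. Such a minor gains $(-1)^rc$ times the minor that uses $b$ in place of $a$, where $r$ counts its rows strictly between $a$ and $b$. For the delayed arc $q\to1$, the two rows are the last and the first, so $r=q-1$ and $(-1)^rc\ge0$. For every other arc the rows are adjacent and $c\ge0$. Hence (iii) and (iv) decrease no minor. Each overwriting in (i) is a multiplication by zero followed by the addition of an adjacent row. This proves the claim.

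Let $Z_k$ be the matrix of main rows before step $k$. Operation (i) does not change it, so
\begin{equation}
\label{disc}
\det Z_{k+1}\ge\e^{\operatorname{tr}P_k}\det Z_k .
\end{equation}
After (i), the row $R_{j,l}$ is row $j$ of $Z_{k-l}$, or zero if $k<l$. Therefore
\[
Z_{k+1}=\big(I+P_k+O(h^2)\big)Z_k+Q_kZ_{k-\nu},
\]
where the last term is absent for $k<\nu$. Since $Z$ is Lipschitz, the matrices $Z(kh)$ satisfy the same recursion with an additive error $O(h^2)$. As $P_k,Q_k=O(h)$, the discrete Gr\"onwall inequality gives $Z_k-Z(kh)=O(h)$, uniformly for $kh\le t$. Iterating \eqref{disc} and letting $\nu\to\infty$ completes the proof.
\end{proof}

We turn to part 2). Consider a closed walk $i_1\to i_2\to\dots\to i_L\to i_1$, with indices modulo $L$. Let its arc $i_k\to i_{k+1}$ have sign $\sigma_k$ and lag $\tau_k$, where $\tau_k=\tau$ for a delayed arc and $\tau_k=0$ otherwise. A \emph{schedule} of the walk is a family of intervals $[a_k,b_k]$ such that
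\[
a_k<b_k,\qquad a_{k+1}=b_k-\tau_k,\qquad [a_k,b_k]\cap[a_l,b_l]=\emptyset\ \text{ if $k\ne l$ and $i_k=i_l$}.
\]
In words, a traveller waits at each vertex and jumps back in time on each delayed arc, without ever meeting itself.

\begin{lemma}
\label{obstruct}
If an even closed walk has a schedule, then the conclusion of Theorem \ref{sign}, part 2), holds for the lag $\tau$.
\end{lemma}
\begin{proof}
Translate the schedule so that all $a_k>\tau$. Choose $\delta>0$ smaller than every length $b_k-a_k$ and every gap between two intervals at the same vertex. Put $W_k=(b_k,b_k+\delta)$, and choose $K$ with $K\tau>\max_kb_k+\delta$. Since the walk is even, there are $c_k\in\{-1,1\}$ with $c_{k+1}=-\sigma_kc_k$ for all $k$ modulo $L$.

Define a smooth function $\bm z$ on $[0,K\tau]$ as follows. If the vertex $i$ is not visited, $z_i=0$. Otherwise $z_i$ varies only on the windows $W_k$ with $i_k=i$, and is monotone on each. It equals $c_k$ on $[a_k,b_k]$ for these $k$, and it is zero after the last of these windows.

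On $W_k$, the function $z_{i_k}$ moves from $c_k$ to one of $c_k$, $0$ and $-c_k$. Hence the function $d_k$, equal to $-c_k\dot z_{i_k}$ on $W_k$ and zero elsewhere, is smooth and nonnegative. For $t\in W_k$ we have $t-\tau_k\in[a_{k+1},b_{k+1}]$, so
\[
\sigma_kd_k(t)\,z_{i_{k+1}}(t-\tau_k)=\sigma_kc_{k+1}d_k(t)=-c_kd_k(t)=\dot z_{i_k}(t).
\]
Thus $\bm z$ is constant on $[0,\tau]$, and for $t\ge\tau$ it solves
\[
\dot x_i(t)=\sum_{k:\,i_k=i}\sigma_kd_k(t)\,x_{i_{k+1}}(t-\tau_k),\qquad i=1,\dots,n .
\]
This is a compatible system with $\bm g=\bm0$, a box $\D\subset[0,\infty)^L$ and the input $(d_1,\dots,d_L)^T$. It is linear in the state, and $\bm z(0)\ne\bm0=\bm z(K\tau)$. Take $\I=[-1,1]^n$ and a sufficiently large box $\X$. Then both (H) and (L) fail.
\end{proof}

\begin{lemma}
\label{graph}
Let $\tau>0$. If no even closed walk has a schedule, then every component containing a delayed arc is an odd ring.
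\end{lemma}
\begin{proof}
\emph{Step 1: two kinds of odd walks.} A closed walk has a schedule, and is therefore odd, in each of these cases:
\begin{enumerate}
\item[(A)] it contains a delayed arc and visits some vertex exactly once;
\item[(B)] it contains exactly one delayed arc.
\end{enumerate}
In case (A) let $i_L$ be that vertex, and in case (B) let $i_L\to i_1$ be that arc. Put $a_1=0$ and $b_L=\tau_L$. For $k<L$ put $b_k=a_k+\tau/L$ and $a_{k+1}=b_k-\tau_k$. Then $b_L-a_L=\sum_k\tau_k-(L-1)\tau/L>0$.

For $k<L$, the $k$th interval is a translate of $[(k-1)\tau/L,k\tau/L]$ by a multiple of $\tau$. Two of these intervals meet only if they are consecutive and joined by an instantaneous arc. They then belong to different vertices. This settles (A). In case (B) the $k$th interval equals $[(k-1)\tau/L,k\tau/L]$ for all $k\le L$, and the same argument applies.

\emph{Step 2: a cycle $C$ with a delayed arc is odd and passes through all vertices of its component.} It is odd by (A). Suppose that it misses a vertex $v$ of the component. A shortest path from $C$ to $v$, a shortest path from $v$ to $C$ and a piece of $C$ form a closed walk that visits $v$ exactly once. Adding one or two rounds of $C$ gives two walks of type (A) with opposite parities. This is a contradiction.

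Now fix a component that contains a delayed arc, let $q$ be its number of vertices, and let $C$ be a cycle through that arc. If $q=1$, the component consists of one positive delayed loop and is an odd ring. Let $q\ge2$. By Step 2 the component has no loops. Take an arc $e$ of the component that is not on $C$. Let $C_e$ be the cycle formed by $e$ and the path along $C$ from the end of $e$ to its start.

Schedules are easier to describe after a change of clocks. Suppose that $C$ is numbered $1\to\dots\to q\to1$, and let $\theta_i$ be the total lag of the path $1\to\dots\to i$. Translating all intervals at each vertex $i$ by $\theta_i$ preserves disjointness, and it changes the lag of each arc $i\to j$ by $\theta_i-\theta_j$. So it suffices to find schedules for these modified lags. The modified lags vanish along the path $1\to\dots\to q$. The modified lag of an arc $r\to1$ is the total lag of the cycle that it closes. Below, a \emph{run} is a walk along arcs of modified lag zero, with a positive waiting time at each vertex.

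\emph{Step 3: $C_e$ has no delayed arc.} Suppose it has one. By Step 2 it passes through all vertices, so $e$ is parallel to an arc of $C$, which we number $q\to1$. Both cycles are odd, so the two parallel arcs have the same sign. They must then differ in type. Their modified lags are $D$ and $D+\tau$ for some $D\ge\tau$.

Consider two runs along $1\to\dots\to q$. The first starts at time $0$, reaches $q$ at time $\tau/4$ and stays there until $D+\tau/2$. The second starts at time $\tau/2$, stays at vertex $1$ until $D+3\tau/4$, and then proceeds to $q$, where it ends at time $D+\tau$. At every vertex, the first run has left before the second arrives. The arc of lag $D$ joins the end of the first run to the start of the second. The arc of lag $D+\tau$ joins the end of the second to the start of the first. We have scheduled a closed walk made of $C$ and $C_e$. It is even, a contradiction.

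\emph{Step 4: $C_e$ is even and has length two.} Number $C$ so that $C_e$ is $1\to\dots\to r\to1$, where $2\le r\le q$. The walk consisting of $C$ followed by $C_e$ is of type (A) if $r<q$, and of type (B) if $r=q$. So it is odd, and $C_e$ is even. The modified lag of $e$ is zero, and that of the arc $q\to1$ of $C$ is some $D\ge\tau$.

Suppose $r\ge3$. Then one run can use $e$ to let another overtake it. The first run starts at vertex $1$ at time $0$ and reaches $r$ before time $D/2$. The second starts at vertex $1$ at time $D/2$. During $(D/2,D)$ the following happens at successive instants: the second run moves to $2$; the first moves along $e$ to $1$; the second proceeds along $C$ to $q$. The second run ends at time $D$. After time $D$, the first proceeds along $C$ from $1$ to $q$, where it ends at time $3D/2$.

The two runs never occupy the same vertex at the same time. The arc $q\to1$ of $C$ joins the end of each run to the start of the other. We have scheduled a closed walk that uses the arcs of $C$ twice and those of $C_e$ once. It is even, a contradiction.

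Hence $r=2$. So $e$ is instantaneous and reverses an instantaneous arc of $C$. The two arcs have the same sign because $C_e$ is even. As $e$ was arbitrary, the component is an odd ring.
\end{proof}

Lemmas \ref{obstruct} and \ref{graph} together give part 2) of Theorem \ref{sign}.

\end{document}
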